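# A Graded Off-Norm Criterion without Spurious Local Minima for Exact Non-Symmetric Joint Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats Non-symmetric Joint Diagonalization (NsJD) of complex $m\times m$ matrices as a global optimization problem. We construct a criterion from a weighted Frobenius norm and a log-determinant barrier. Its weights are exponentially graded and depend on $m$ only. Call the data exact if the matrices are jointly diagonalizable and have an invertible linear combination. For exact data, every second-order stationary point is a joint diagonalizer and a global minimizer, whatever the conditioning, and whether or not the solution is unique. The same holds for diagonalization by congruence. For arbitrary data, such points minimize a normalized off-norm up to a factor $m^{O(m)}$. For exact data, a block-Jacobi method diagonalizes the matrices from every starting point, and its final rate is quadratic if the solution is essentially unique.

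**Key words:** Non-symmetric joint diagonalization, spurious local minima, operator scaling, block-Jacobi algorithm, global convergence.

## 1 Introduction

Joint diagonalization of matrices underlies many methods of blind source separation and tensor decomposition. In its non-symmetric form, one seeks invertible $X_L,X_R$ such that all matrices $X_L^{\mathsf H}C_iX_R$ are diagonal. The usual approach minimizes a measure of diagonality by Jacobi-type steps, cf. [3, 4]. Shen and Kleinsteuber [1] showed that essential uniqueness of the solution makes the Hessian of the off-norm positive definite there. By [2], their block-Jacobi method then converges locally at a quadratic rate.

Global results for such methods concern convergence to stationary points, cf. [5, 6], which need not diagonalize anything. Kuleshov et al. [7] record global convergence as open, and report local optima in the non-orthogonal case. Exact problems can be solved through eigendecompositions instead, cf. [8, 9], but this says nothing about the minimization of a criterion. In this work, we ask whether some fixed criterion has only joint diagonalizers as local minimizers, for all exact data.

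The main contribution is an affirmative answer, obtained by weighting the off-norm (Theorem 1). It covers the classical non-unitary symmetric problem as well, with no definiteness assumption (Corollary 1). For exact data, it yields a globally convergent block-Jacobi method (Theorem 2), and a trust-region method whose iteration bound is polynomial in $m$ and independent of the collinearity of the data (Theorem 3).

The closest results known to us are the following. Li, Lu and Yu [10, Prop. 2.2] exclude spurious local minima in the search for one common eigenvector of two commuting symmetric matrices. Ge et al. [11] exclude them for orthogonal fourth-order tensors. Ge, Lee and Ma [12] design a criterion for symmetric fourth-order tensors with independent components and positive coefficients, with parameters tuned to those coefficients. Our criterion treats all components of a non-symmetric, non-orthogonal third-order problem at once, and needs no tuning to the data.

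Several ingredients are known. A log-determinant barrier was added to the off-norm in [13]. Norm minimization over an orbit is the principle of Kempf and Ness [14], of operator scaling [15], and of Eberlein's method [16]. Distinct weights break permutation symmetry in Brockett's function [17]. Our Lemma 4 is a two-sided, perturbation-stable counterpart of [10, Prop. 2.2].

## 2 A graded measure of non-symmetric joint diagonality

Let $m\ge2$. We regard a tuple $T$ of $n$ complex $m\times m$ matrices as an array of vectors $T_{jk}\in\mathbb C^n$. We denote by $\|\cdot\|$ the Euclidean norm of all entries, and by $\operatorname{off}T$ the off-diagonal part. Products with matrices and vectors act on each member of a tuple. For $u\in\mathbb C^m$ and $z\in\mathbb C^n$, the $i$-th member of $uz$ is $u$ times the $i$-th component of $z$. Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide absolute constants.

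The data are

$$C=A_L(\Omega+E)A_R^{\mathsf H},\qquad \varepsilon:=\|E\|,\tag{1}$$

where $A_L,A_R\in Gl(m)$, and $\Omega$ is a diagonal tuple whose diagonal entries $z_1,\dots,z_m$ are unit vectors. Exact data are those with a representation in which $\varepsilon=0$. We put

$$\rho:=\max_{k\ne l}|z_k^{\mathsf H}z_l|,\qquad \gamma:=\sqrt{1-\rho^2}.$$

An exact problem has an essentially unique solution if and only if $\rho<1$, cf. [1, Lemma 1].

Let $\mathcal O:=\{X_L^{\mathsf H}CX_R\mid X_L,X_R\in Gl(m)\}$. The normalized off-norm $\Delta(T)$ is the distance from $T$ to the diagonal tuples with unit diagonal entries. Every tuple $C$ has representations (1), and the infimum of $\varepsilon$ over them is $\inf_{\mathcal O}\Delta$.

The criterion of [1] is not suited to a global theory. It is proportional to $\sum_{j\ne k}\|x_j^{\mathsf H}Cy_k\|^2$, where $x_j,y_k$ are the unit columns of $X_L,X_R$. Its infimum is therefore approached, for any data, by letting all columns collapse to one pair minimizing $\|x^{\mathsf H}Cy\|$.

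Instead, fix

$$0<\theta\le c_0m^{-6},\tag{2}$$

where $c_0>0$ is a small absolute constant determined by the proofs. For $1\le j<m$, define

$$s_j^2:=\sum_{k>j}\big(\|T_{jk}\|^2+\|T_{kj}\|^2\big),\qquad J(T):=\sum_{j}\theta^js_j^2=\sum_{j\ne k}\theta^{\min(j,k)}\|T_{jk}\|^2 .$$

Our criterion is

$$F(X_L,X_R):=\|T\|^2+J(T)-\log|\det X_L\det X_R|^2,\qquad T=X_L^{\mathsf H}CX_R.\tag{3}$$

Note that $|\mathrm DJ(T)S|\le2\mu\|S\|$, where $\mu^2:=\sum_j\theta^{2j}s_j^2$.

For a pair of matrices $\xi=(K,L)$, write $|\xi|^2=\|K\|^2+\|L\|^2$, $\xi T=KT+TL$ and $e^\xi T=e^KTe^L$. Up to an additive constant, $F(X_Le^{K^{\mathsf H}},X_Re^L)$ equals

$$F_T(\xi):=\|e^\xi T\|^2+J(e^\xi T)-2\operatorname{Re}\operatorname{tr}(K+L).$$

Let $g$ and $\mathsf H$ be the derivative and the Hessian form of $F_T$ at $0$. Let $\mathcal R_j$ be the space of skew-Hermitian pairs supported on the positions $(j,k)$ and $(k,j)$ with $k>j$.

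**Definition 1 (Stable tuple).** *A tuple $T$ in the closure of $\mathcal O$ is* stable *if $g=0$ and $\mathsf H$ is positive semidefinite on each $\mathcal R_j$.*

Every second-order stationary point of $F$, and in particular every local minimizer, gives a stable tuple.

We first identify the global minimizers for exact data. Let

$$\mathcal B:=\{U\Omega V^{\mathsf H}\mid U,V\text{ unitary}\}.$$

Each $B\in\mathcal B$ satisfies $\|Bv\|=\|v^{\mathsf H}B\|=1$ for all unit vectors $v$. Put $P=X_L^{\mathsf H}A_L$ and $Q=A_R^{\mathsf H}X_R$. If $\varepsilon=0$, a QR decomposition of $P$ and an RQ decomposition of $Q$ give

$$T=U\big(\operatorname{diag}(\sigma_k)\,\Omega+N\big)V^{\mathsf H},\tag{4}$$

with $U,V$ unitary, $N$ strictly upper triangular, $\sigma_k>0$ and $\prod_k\sigma_k=|\det PQ|$. With $F^*:=m+\log|\det A_L\det A_R|^2$, it follows that

$$F-F^*=\Phi+J(T),\qquad \Phi:=\|N\|^2+\sum_k(\sigma_k^2-1-2\log\sigma_k)\ \ge\ \operatorname{dist}(T,\mathcal B)^2 .\tag{5}$$

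If $T\in\mathcal B$, then $\|T\|^2=m$. Taking the determinant of an invertible linear combination also gives $|\det PQ|=1$, so $\Phi=0$. This proves

**Lemma 1.** *If $\varepsilon=0$, then $\min F=F^*$, and the minimum is attained exactly when $T$ is diagonal and lies in $\mathcal B$.*

## 3 Analysis of the graded diagonality measure

We first show that critical points are close to $\mathcal B$, with no dependence on $A_L$ and $A_R$.

**Lemma 2.** *If $T$ lies in the closure of $\mathcal O$ and $g=0$, then $\operatorname{dist}(T,\mathcal B)\lesssim m(\varepsilon+\mu)$.*

*Proof.* First let $T\in\mathcal O$ be arbitrary. Take polar decompositions $P=e^{G}U$ and $Q=V^{\mathsf H}e^{-G'}$, with $G,G'$ Hermitian. Put $B=U\Omega V^{\mathsf H}$ and $S=U(\Omega+E)V^{\mathsf H}$. Upper indices denote entries in orthonormal eigenbases of $G$ and $G'$, with eigenvalues $h_k$ and $h'_l$. Then

$$T^{kl}=e^{\lambda_{kl}}S^{kl},\qquad \lambda_{kl}=h_k-h'_l .$$

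Define an increasing function $\chi$ on the set of all these eigenvalues. It vanishes at the smallest one, and it increases by $\min(d,1)$ across each consecutive gap of length $d$. The number $\kappa_{kl}=\chi(h_k)-\chi(h_l')$ has the sign of $\lambda_{kl}$, and

$$\min(|\lambda_{kl}|,1)\le|\kappa_{kl}|\le2m\min(|\lambda_{kl}|,1).$$

Let $\xi=(\chi(G),-\chi(G'))$, so that $|\xi|\le(2m)^{3/2}$. Put $M_{kl}=\max(\|T^{kl}\|,\|S^{kl}\|)$ and $y^2=\sum\kappa_{kl}^2M_{kl}^2$. Then $\|T-S\|\le y$ and $\|\xi T\|\le y$. Since the rows and columns of $B$ have unit norm,

$$\tfrac12g(\xi)=\sum\kappa_{kl}\big(\|T^{kl}\|^2-\|B^{kl}\|^2\big)+\tfrac12\mathrm DJ(T)(\xi T).$$

Moreover,

$$\sum\kappa_{kl}\big(\|T^{kl}\|^2-\|S^{kl}\|^2\big)=\sum|\kappa_{kl}|\big(1-e^{-2|\lambda_{kl}|}\big)M_{kl}^2\ge\frac{y^2}{4m},$$

$$\Big|\sum\kappa_{kl}\big(\|S^{kl}\|^2-\|B^{kl}\|^2\big)\Big|\le2\varepsilon y+2m\varepsilon^2 .$$

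Hence $y^2/(4m)\le(\mu+2\varepsilon)y+2m\varepsilon^2+\frac12|g(\xi)|$, and so

$$\operatorname{dist}(T,\mathcal B)\le y+\varepsilon\lesssim m(\varepsilon+\mu)+m^{5/4}\|g\|^{1/2}.$$

The outer expressions are continuous in $T$, so the bound extends to the closure. ∎

Now let $T$ be any tuple, and fix $1\le j<m$. Let $T'$ be the trailing block on the indices $j,\dots,m$, and let $e$ be the first basis vector of this block. Define

$$\delta:=\operatorname{dist}(T,\mathcal B),\quad r_j^2:=\sum_{i<j}s_i^2,\quad \tau_j:=\min\Big\{1,\frac{2\sqrt m\,(r_j+\delta)}{\gamma}\Big\},\quad \nu_j:=\delta+r_j\tau_j,$$

with $\tau_j=1$ if $\gamma=0$. The next lemma finds a tuple near $T'$ from which one component splits off.

**Lemma 3.** *Let $\eta:=\sqrt m\,\nu_j$ be below a small absolute constant. Then there are a tuple $S$ with $\|S-T'\|\lesssim\eta$ and unit vectors $x,y,z$ such that*

$$Sy=xz,\qquad x^{\mathsf H}S=zy^{\mathsf H},\qquad e^{\mathsf H}x\ge0,\qquad e^{\mathsf H}y\ge m^{-1/2}.$$

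*Furthermore, $\|Sv\|$ and $\|v^{\mathsf H}S\|$ equal $1+O(\eta)$ for all unit vectors $v$.*

*Proof.* We drop the index of $r_j,\tau_j,\nu_j$. Let $B=U\Omega V^{\mathsf H}$ be a nearest point of $\mathcal B$, and let $u_l,v_l$ be the columns of $U,V$. Choose $k$ with $|e_j^{\mathsf H}v_k|\ge m^{-1/2}$. Split $u_k=(u^\circ,u')$ and $v_k=(v^\circ,v')$ after the first $j-1$ coordinates.

We claim that $\|u^\circ\|,\|v^\circ\|\le\tau$. For this we may assume $\tau<1$. Put $t_i=\|Be_i-e_iT_{ii}\|$, so that $\sum_{i<j}t_i^2\le(r+\delta)^2$. Multiplying by $u_l^{\mathsf H}$ and summing over $l$ gives

$$\sum_l|v_l^{\mathsf H}e_i|^2\operatorname{dist}(z_l,\mathbb CT_{ii})^2\le t_i^2 .\tag{6}$$

The sine of the angle is a metric on complex lines. Hence at most one $l$ has $\operatorname{dist}(z_l,\mathbb CT_{ii})<\gamma/2$. If this were $l=k$ for some $i<j$, then

$$|v_k^{\mathsf H}e_j|^2\le1-|v_k^{\mathsf H}e_i|^2\le4t_i^2/\gamma^2<1/m,$$

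a contradiction. So $\operatorname{dist}(z_k,\mathbb CT_{ii})\ge\gamma/2$ for all $i<j$, and (6) gives $\|v^\circ\|\le2(r+\delta)/\gamma\le\tau$. The row version of (6) gives the same bound for $u^\circ$.

The blocks of $T$ that couple leading and trailing indices have norm at most $r$. Therefore

$$\|T'v'-u'z_k\|\le\nu,\qquad\|u'^{\mathsf H}T'-z_kv'^{\mathsf H}\|\le\nu .$$

Since $\gamma\le1$ and $\nu<1$, we have $r^2\le\nu$. For a unit vector $v$, the squares of $\|T'v\|$ and $\|v^{\mathsf H}T'\|$ lie between $(1-\delta)^2-r^2$ and $(1+\delta)^2$. These norms are thus $1+O(\nu)$. In particular $\|u'\|=\|v'\|+O(\nu)$, while $\|v'\|\ge m^{-1/2}$.

Normalize $u',v'$ to unit vectors $x,y$ with nonnegative first coordinates, and absorb the phases into $z_k$ to obtain $z$. Then $T'y-xz$ and $x^{\mathsf H}T'-zy^{\mathsf H}$ are $O(\eta)$. The tuple

$$S=xzy^{\mathsf H}+(I-xx^{\mathsf H})T'(I-yy^{\mathsf H})$$

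has the stated properties. ∎

The main step is to rotate towards this component. Along a suitable curve, $s_j^2$ is nearly a quadratic polynomial that vanishes at $t=1$, so its first two derivatives cannot both be nonnegative. All estimates must be relative to $s_j$, because $\gamma$ may be arbitrarily small. Put $\Gamma:=c_1m^{5/2}$ for a large absolute constant $c_1$. The constant $c_0$ is chosen after $c_1$.

**Lemma 4.** *Suppose that*

$$s_j>\Gamma\Big(\nu_j+\sum_{l>j}\theta^{l-j}s_l\Big).\tag{7}$$

*Then there are $\xi_1,\xi_2\in\mathcal R_j$ with*

$$g\big(\xi_1+\tfrac12\xi_2\big)+\tfrac12\mathsf H(\xi_1,\xi_1)\le-\tfrac12\theta^js_j^2,\tag{8}$$

*and $|\xi_p|+\|\xi_pT'\|/s_j\lesssim m^p$ for $p=1,2$.*

*Proof.* Write $s=s_j$. As $s\le\sqrt2(1+\delta)$, condition (7) implies $\nu_j\lesssim1/\Gamma$. So Lemma 3 applies, and $\eta\le s$. Write

$$x=\cos\varphi\,e+\sin\varphi\,p,\qquad y=\cos\psi\,e+\sin\psi\,q,$$

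with unit vectors $p,q\perp e$ and $\varphi,\psi\in[0,\pi/2]$. Put

$$K=pe^{\mathsf H}-ep^{\mathsf H},\qquad L=qe^{\mathsf H}-eq^{\mathsf H},\qquad\hat S=e^{-\varphi K}Se^{\psi L}.$$

Then $\hat Se=ez$ and $e^{\mathsf H}\hat S=ze^{\mathsf H}$. The pairs $\xi_\pm=\frac12(K,\pm L)\in\mathcal R_j$ act on tuples as commuting skew-adjoint operators of norm at most $1$. With $a_0=\varphi-\psi$ and $b_0=\varphi+\psi$, we have $S=e^{a_0\xi_++b_0\xi_-}\hat S$.

*Step 1: an exact formula.* Let $W(a,b)$ be the squared off-diagonal norm of the first row and column of $e^{a\xi_++b\xi_-}\hat S$. Set

$$\alpha=\tfrac{a+b}2,\quad\beta=\tfrac{b-a}2,\quad u=\cos\alpha\,e-\sin\alpha\,p,\quad v=\cos\beta\,e-\sin\beta\,q .$$

The first diagonal entry of that tuple is

$$d=u^{\mathsf H}\hat Sv=\cos a\,\frac{z+p^{\mathsf H}\hat Sq}2+\cos b\,\frac{z-p^{\mathsf H}\hat Sq}2 .$$

With $\sigma=\|p^{\mathsf H}\hat S\|^2-1$ and $\sigma'=\|\hat Sq\|^2-1$, both $O(\eta)$, we obtain

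$$W=2+\sigma\sin^2\alpha+\sigma'\sin^2\beta-2\|d\|^2=\Pi(\cos a,\cos b)+\tfrac12(\sigma-\sigma')\sin a\sin b.\tag{9}$$

Here $\Pi$ is a polynomial of total degree at most two, and $\Pi(1,1)=W(0,0)=0$.

*Step 2: the rotations move $T'$ slowly.* At $(a_0,b_0)$ we have $W\lesssim s^2$. Thus $\hat Sv-ud$ and $u^{\mathsf H}\hat S-dv^{\mathsf H}$ are $O(s)$. Their first components add up to $(\cos\varphi+\cos\psi)(z-d)$, so $\|z-d\|\lesssim\sqrt m\,s$. Consequently,

$$\hat Sv-uz=(\cos\psi-\cos\varphi)\,ez-(\sin\psi\,\hat Sq-\sin\varphi\,pz)$$

has norm $O(\sqrt m\,s)$, and so has each of its two orthogonal terms. Since $\|\hat Sq\|=1+O(s)$, also $|\sin\psi-\sin\varphi|\lesssim\sqrt m\,s$. It follows that

$$|a_0|\lesssim\sqrt m\,s,\qquad b_0\|\hat Sq-pz\|\lesssim\sqrt m\,s .$$

In the same way, $b_0\|p^{\mathsf H}\hat S-zq^{\mathsf H}\|\lesssim\sqrt m\,s$. Now $\|\xi_+\hat S\|\lesssim1$ and

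$$2\xi_-\hat S=(pz-\hat Sq)e^{\mathsf H}+e(zq^{\mathsf H}-p^{\mathsf H}\hat S).$$

Passing from $\hat S$ to $S$ preserves the norms of these expressions, and $\|S-T'\|\lesssim s$. Hence

$$\|a_0\xi_+T'\|+\|b_0\xi_-T'\|\lesssim\sqrt m\,s.\tag{10}$$

*Step 3: the curve.* For small $t$, put $a(t)=2\arcsin(\sqrt{1-t}\,\sin\frac{a_0}2)$, and define $b(t)$ likewise. Then

$$a'(0)=-\tan\tfrac{a_0}2,\qquad a''(0)=-\tfrac12\tan\tfrac{a_0}2\,\big(1-\tan^2\tfrac{a_0}2\big),$$

and similarly for $b$. We have $|a_0|\le\pi/2$, and $\cos\psi\ge m^{-1/2}$ gives $\cos\frac{b_0}2\ge\frac1{2\sqrt m}$. Thus, at $t=0$,

$$|a'|+|a''|\lesssim|a_0|,\qquad|b'|\lesssim\sqrt m\,b_0,\qquad|b''|\lesssim m^{3/2}b_0 .$$

Let $\xi(t)=(a(t)-a_0)\xi_++(b(t)-b_0)\xi_-$, and put $\xi_1=\xi'(0)$, $\xi_2=\xi''(0)$. Then $|\xi_1|\lesssim\sqrt m$ and $|\xi_2|\lesssim m^{3/2}$. By (10), $\|\xi_1T'\|\lesssim ms$ and $\|\xi_2T'\|\lesssim m^2s$. The first two derivatives of $e^{\xi(t)}T'$ at $0$ are therefore $O(ms)$ and $O(m^2s)$.

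*Step 4: descent.* Write $\Lambda f=f'(0)+\frac12f''(0)$. The left side of (8) is $\Lambda F_T(\xi(t))$.

Both $\cos a(t)$ and $\cos b(t)$ are affine in $t$, with value $1$ at $t=1$. So $f(t)=\Pi(\cos a(t),\cos b(t))$ is a polynomial of degree at most two with $f(1)=0$. This means that $\Lambda f=-f(0)$.

The last term of (9) and its first two derivatives at $0$ are $O(\eta\,m^{3/2}|a_0|)=O(m^2s\eta)$. The tuple $e^{\xi(t)}(T'-S)$ and its first two derivatives are $O(\eta)$, $O(\sqrt m\,\eta)$ and $O(m^{3/2}\eta)$. So replacing $S$ by $T'$ causes another error $O(m^2s\eta)$. Along the curve $e^{\xi(t)}T$, we conclude that

$$\Lambda(s_j^2)=-s^2+O(m^{5/2}s\,\nu_j).$$

For the later indices, Step 3 gives

$$\sum_{l>j}\theta^{l-j}\Lambda(s_l^2)\lesssim m^2s\sum_{l>j}\theta^{l-j}s_l+\theta m^2s^2 .$$

The rotations are unitary and act on the trailing indices. They preserve $\|T\|$, the determinant term, and $s_i$ for $i<j$. Now (8) follows from (7) and (2), if $c_1$ is large and $c_0$ is small. ∎

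**Theorem 1.** *Let $C$ be as in (1), let $\theta$ satisfy (2), and let $T$ be stable.*

1. *If $\varepsilon=0$, then $T$ is diagonal and lies in $\mathcal B$. Thus every second-order stationary point of $F$ is a joint diagonalizer and a global minimizer.*
2. *For arbitrary data, $\Delta(T)\le(c\,m^3)^m\inf_{\mathcal O}\Delta$.*
3. *If $\rho<1$ and $\varepsilon\le c'\gamma m^{-8}$, then $\Delta(T)\lesssim m^4\varepsilon$. Moreover, $\operatorname{dist}(z_{\pi(i)},\mathbb CT_{ii})\lesssim m^4\varepsilon$ for some permutation $\pi$ and all $i$.*

*Here $c,c'>0$ are absolute constants.*

*Proof.* Stability excludes (8). By Lemmas 2 and 4, there is an absolute constant $c_2$ such that, for all $l$,

$$\delta\le c_2m(\varepsilon+\mu),\qquad s_l\le\Gamma\Big(\delta+r_l\tau_l+\sum_{k>l}\theta^{k-l}s_k\Big).\tag{11}$$

Comparing the column norms of $T$ with those of a nearest point of $\mathcal B$ gives

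$$\Delta(T)\le2\|\operatorname{off}T\|+\delta\lesssim\|\operatorname{off}T\|+m\varepsilon .$$

It thus suffices to bound the $s_l$.

Put $\lambda=12\sqrt m\,\Gamma$ and $\bar\varepsilon=8c_2m\Gamma\varepsilon\lesssim m^{7/2}\varepsilon$. Call $l$ *dominant* if $s_k\le s_l$ for $k<l$ and $s_k\le\lambda^{k-l}s_l$ for $k>l$. For such an index, the sum in (11) is at most $2\theta\lambda s_l$, and $\mu\le\sum_k\theta^ks_k\le3\theta s_l$. Since $\theta\lambda\Gamma\lesssim\theta m^{11/2}$, a small $c_0$ gives

$$\Gamma\delta\le\tfrac18\bar\varepsilon+\tfrac1{16}s_l,\qquad \tfrac{13}{16}s_l\le\tfrac18\bar\varepsilon+\Gamma r_l\tau_l .$$

Hence, for dominant $l$,

$$\Gamma r_l\tau_l\le\tfrac12s_l\quad\Longrightarrow\quad s_l\le\bar\varepsilon.\tag{12}$$

*Parts 1 and 2.* Let $l$ maximize $s_l/\lambda^l$. Then $l$ is dominant and $r_l\le2s_l/\lambda$, so (12) applies. Consequently $\|\operatorname{off}T\|\le\sqrt m\,\lambda^{m-2}\bar\varepsilon$. Taking the infimum over all representations (1) proves part 2. If $\varepsilon=0$, then $\operatorname{off}T=0$, so $\mu=\delta=0$. Lemma 1 completes part 1.

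*Part 3.* Suppose that $j$ is the first index with $s_j>\bar\varepsilon$. Let $l$ maximize $s_l/\lambda^l$ among $l\ge j$. Then $l$ is dominant, and $s_l>\lambda^{l-j}\bar\varepsilon$.

If $l>j$, then $r_l\le\sqrt m\,\bar\varepsilon+2s_l/\lambda\le3\sqrt m\,s_l/\lambda$, so $\Gamma r_l\le s_l/4$.

If $l=j$, then $r_l\le\sqrt m\,\bar\varepsilon$ and $\delta\le s_l$. For small $c'$, this gives

$$\Gamma r_l\tau_l\le4m^{3/2}\Gamma\bar\varepsilon\,s_l/\gamma\le s_l/2 .$$

Both cases contradict (12). Hence $\|\operatorname{off}T\|\le\sqrt m\,\bar\varepsilon\lesssim m^4\varepsilon$.

Finally, (6) holds for every $i$, with $t_i\le\|\operatorname{off}T\|+\delta\lesssim m^4\varepsilon$, and so $t_i<\gamma/4$. Some $l=\pi(i)$ therefore has $\operatorname{dist}(z_l,\mathbb CT_{ii})\le t_i$. All other distances exceed $\gamma/2$, so $|v_{\pi(i)}^{\mathsf H}e_i|^2>3/4$. Thus $\pi$ is injective. ∎

**Corollary 1.** *Theorem 1 remains true in each of the following settings, with (1), $\mathcal O$, $F$ and the directions in Definition 1 restricted accordingly:*

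- *Hermitian matrices, with $A_R=A_L$ and $X_R=X_L$;*
- *complex symmetric matrices, with $A_R=\overline{A_L}$ and $X_R=\overline{X_L}$;*
- *real matrices and real transformations, two-sided or by congruence.*

*Proof.* We restrict $\mathcal B$ in the same way, and check that the directions used above are admissible. In the Hermitian case, $V=U$ and $G'=-G$ in Lemma 2. Adding a constant to $\chi$ makes it odd without changing $\kappa_{kl}$, and then $\xi=(\chi(G),\chi(G))$. In Lemmas 3 and 4 we have $x=y$ and may take $p=q$. Hence $a\equiv0$, and $\xi(t)$ is a multiple of $(K,K^{\mathsf H})$.

In the complex symmetric case, $V=\overline U$, $G'=-\overline G$, $y=\overline x$ and $q=\overline p$. The directions are then $(\chi(G),\chi(G)^{\mathsf T})$ and multiples of $(K,K^{\mathsf T})$. For real data, all constructions are real. ∎

## 4 Block-Jacobi with global convergence

We return to the complex two-sided problem. For $j<k$, let $\mathcal P_{jk}$ consist of all pairs $(K,L)$ supported on the positions $(j,k)$ and $(k,j)$. Let $\mathcal D_L$ and $\mathcal D_R$ consist of the pairs $(K,0)$ and $(0,L)$, respectively, with real diagonal entries and no others. On each block we use a Newton step with the cubic regularization of [18].

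---

**Algorithm 1** *Block-Jacobi algorithm for the graded criterion*

**Step 1:** Choose any $X_L,X_R\in Gl(m)$.

**Step 2:** Let $\mathcal V$ run through all $\mathcal P_{jk}$, then $\mathcal D_L$, $\mathcal D_R$ and $\mathcal R_1,\dots,\mathcal R_{m-1}$. For each block, with the current $T$, let $\xi^*=(K,L)$ minimize

$$q(\xi)=g(\xi)+\tfrac12\mathsf H(\xi,\xi)+256\,\|T\|^2|\xi|^3\qquad(\xi\in\mathcal V,\ |\xi|\le1),$$

and update $X_L\leftarrow X_Le^{K^{\mathsf H}}$, $X_R\leftarrow X_Re^L$.

**Step 3:** Go to Step 2.

---

Let $\mathcal N$ be the set of diagonal tuples whose diagonal entries are $z_1,\dots,z_m$ up to order and phases.

**Theorem 2.** *Suppose that some linear combination of the $C_i$ is invertible, and let $T^{(s)}$ be the tuple after $s$ sweeps. For every starting pair, the sequence $T^{(s)}$ is bounded, and all its accumulation points are stable. If $\varepsilon=0$, then $\Delta(T^{(s)})\to0$.*

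*If moreover $\rho<1$, then $(X_L,X_R)$ converges to a joint diagonalizer. Its error is $O(d_s)$, where $d_s=\operatorname{dist}(T^{(s)},\mathcal N)$ satisfies $d_{s+1}=O(d_s^2)$. These two constants may depend on $\theta$, the data and the starting pair.*

*Proof.* Let $C_0$ be an invertible combination whose coefficient vector has unit norm. Then

$$|\det X_L\det X_R\det C_0|^2\le(\|T\|^2/m)^m,$$

and hence

$$F\ge\|T\|^2-m\log(\|T\|^2/m)+\log|\det C_0|^2 .$$

So $F$ is bounded below, and on a sublevel set $\|T\|$ stays in a compact subset of $(0,\infty)$.

For $|\xi|\le1$ and $0\le t\le1$, the third derivative of $F_T(t\xi)$ is at most $2(2\sqrt2|\xi|)^3e^{2\sqrt2}\|T\|^2\le768\|T\|^2|\xi|^3$ in modulus. Each step therefore decreases $F$ by at least

$$-q(\xi^*)+128\|T\|^2|\xi^*|^3,$$

and both terms are nonnegative. Hence $\xi^*\to0$ and $q(\xi^*)\to0$.

At an accumulation point, continuity now gives $\min q=0$ on every block. So $g$ vanishes and $\mathsf H$ is semidefinite on every block. The blocks span all directions except the imaginary diagonal ones, along which $F$ is constant. The point is thus stable, and Theorem 1 applies.

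Now let $\varepsilon=0$ and $\rho<1$. Then $d_s\to0$ by Theorem 1. In the rest of this proof, constants may depend on the data and on $\theta$. Fix $D\in\mathcal N$, let $\mathsf H_D$ be the Hessian of $F_D$ at $0$, and put

$$\mathcal W=\mathcal D_L\oplus\bigoplus_{j<k}\mathcal P_{jk}.$$

By (5),

$$\mathsf H_D(\xi,\xi)\ge2J(\xi D),\qquad(\xi D)_{jk}=K_{jk}D_{kk}+L_{jk}D_{jj}.$$

As in [1], $\rho<1$ makes this form definite on each $\mathcal P_{jk}$. On $\mathcal D_L$ and on $\mathcal D_R$, the Hessian equals $4|\xi|^2$. The function $F_D$ is invariant under simultaneous conjugation of $K$ and $L$ by diagonal unitary matrices. Averaging over these shows that the summands of $\mathcal W$ are $\mathsf H_D$-orthogonal.

The set $\mathcal O$ is an orbit of an algebraic group, hence an embedded submanifold. Its tangent space at $D$ is the direct sum of $\mathcal WD$ and the tangent space of $\mathcal N$, and $\xi\mapsto\xi D$ is injective on $\mathcal W$. By the inverse function theorem and compactness of $\mathcal N$, for large $s$ we can write

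$$T^{(s)}=e^\zeta D,\qquad D\in\mathcal N,\quad\zeta\in\mathcal W,\quad|\zeta|=O(d_s).$$

At such a point, $g=\mathsf H_D(\zeta,\cdot)+O(d_s^2)$ and $\mathsf H=\mathsf H_D+O(d_s)$. A step on a summand of $\mathcal W$ therefore removes the corresponding component of $\zeta$ and preserves the others, up to $O(d_s^2)$. After these steps, $\zeta=O(d_s^2)$. The form $\mathsf H_D$ is definite on $\mathcal D_R$ and on each $\mathcal R_j\subset\mathcal W$, so the remaining steps have length $O(d_s^2)$.

Thus $d_{s+1}=O(d_s^2)$. The steps of the sweep have total length $O(d_s)$, which is summable. The pair $(X_L,X_R)$ therefore converges in $Gl(m)\times Gl(m)$, with error $O(d_s)$. ∎

The smallest weight is exponentially small, so one might expect every descent method to be slow. This is not so if the steps are scaled to the data. Consider the iteration that computes the following $m$ candidates exactly and takes the one with the least value of $F$. The absolute constant $c_3$ is large, and $c_4$ is small.

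- Candidate $0$ minimizes $q_0(\xi)=g(\xi)+c_3(\|\xi T\|^2+\mu^2|\xi|^2)$ over Hermitian pairs with $|\xi|\le1$.
- For $1\le j<m$ with $s_j>0$, candidate $j$ minimizes $g(\xi)+\frac12\mathsf H(\xi,\xi)$ over $\xi\in\mathcal R_j$, subject to
$$|\xi|_j:=\big(|\xi|^2+\|\xi T'\|^2/s_j^2\big)^{1/2}\le R:=c_4m^{-2}.$$

**Theorem 3.** *Let $\varepsilon=0$ and $\mathcal E=F-F^*$. Each iteration decreases $\mathcal E$ by at least an absolute constant times $m^{-7}\min(\mathcal E,1)$.*

*Take $\theta=c_0m^{-6}$, scale the starting pair so that $\|T\|^2=m$, and let $\kappa$ be the product of the condition numbers of the initial $P$ and $Q$. Then $\Delta(T)\le\tau<1$ after*

$$O\big(m^8\log(m\kappa)+m^7\log(1/\tau)\big)$$

*iterations. The bound is independent of $n$ and $\rho$.*

*Proof.* Put $s_0^2=\Phi$. By (5), $\delta\le s_0$ and $\mathcal E=\sum_{j=0}^{m-1}\theta^js_j^2$. We may assume $\mathcal E>0$. Let $\mathcal E_j=\theta^js_j^2\ge\mathcal E/m$ be the largest term.

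*Case $j\ge1$.* Maximality gives $\nu_j+\sum_{l>j}\theta^{l-j}s_l\lesssim\sqrt\theta\,s_j$, so Lemma 4 applies. For $\xi\in\mathcal R_j$, only the terms $\theta^ls_l^2$ with $l\ge j$ vary. Their weights are at most $\theta^j$, and $\sum_{l\ge j}\theta^ls_l\lesssim\theta^js_j$. If $|\xi|_j\le1$, the $p$-th derivative of $e^{t\xi}T'$ is $O(s_j|\xi|_j^p)$ for $p=1,2,3$. Hence, for $0\le t\le1$, the second and third derivatives of $F_T(t\xi)$ are $O(\mathcal E_j|\xi|_j^2)$ and $O(\mathcal E_j|\xi|_j^3)$.

By (8), either $\mathsf H(\xi_1,\xi_1)\le-\mathcal E_j/2$ or $g(\xi_1+\frac12\xi_2)\le-\mathcal E_j/4$. Scale $\pm\xi_1$ in the first case, or $\xi_1+\frac12\xi_2$ in the second, to norm $R$. For small $c_4$, the quadratic model then decreases by $\gtrsim\mathcal E_jR^2/m^2$, and this dominates the remainder $O(\mathcal E_jR^3)$. So $F$ decreases by $\gtrsim\mathcal E_jm^{-6}$.

*Case $j=0$.* A Hermitian pair acts self-adjointly on tuples. For $|\xi|\le1$, the first-order Taylor remainder of $\|e^\xi T\|^2$ is therefore $O(\|\xi T\|^2)$. That of $J$ is $O(\mu|\xi|\|\xi T\|+\|\xi T\|^2)$. Thus $F_T(\xi)-F_T(0)\le q_0(\xi)$ for large $c_3$.

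In the notation of (4), put $w_k=(\sigma_k^2-1)/(\sigma_k^2+1)$ and

$$\xi=\big(U\operatorname{diag}(2k-w_k)U^{\mathsf H},\,-V\operatorname{diag}(2k)V^{\mathsf H}\big).$$

The derivative of $\Phi$ in this direction is $-2Y$, where

$$Y=\sum_k\frac{(\sigma_k^2-1)^2}{\sigma_k^2+1}+\sum_{k<l}\big(2(l-k)+w_k\big)\|N_{kl}\|^2 .$$

Termwise comparison gives

$$\|\xi T\|^2\le2mY,\qquad Y\gtrsim\min(\Phi,1),\qquad\|T\|^2\lesssim m+Y .$$

Maximality gives $\mu^2\le2\theta\Phi$, and always $\mu\le\theta\|T\|$. Using the first bound if $\Phi\le1$ and the second otherwise, we get $\mu^2\lesssim\theta Y$. Hence

$$g(\xi)\le-2Y+2\mu\sqrt{2mY}\le-Y .$$

As $|\xi|\lesssim m^{3/2}$, a small multiple $t$ of $m^{-3/2}$ satisfies $|t\xi|\le1$ and $q_0(t\xi)\le-tY/2$. So $F$ decreases by $\gtrsim m^{-3/2}\min(\Phi,1)$, which proves the first claim.

Initially, $\|T\|^2=m$ implies $\|P\|_2\|Q\|_2\ge1$. Therefore $|\det PQ|\ge\kappa^{-m}$ and $\mathcal E\le m+2m\log\kappa$. Finally, $\Delta(T)\le2\|\operatorname{off}T\|+\delta\lesssim(\theta^{-m}\mathcal E)^{1/2}$, and the iteration bound follows. ∎

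The results do not concern the unweighted off-norm, and we have not settled whether milder weights suffice. The constants are not optimized, and no numerical evaluation is given. Under noise, Theorem 1 controls the residual and the diagonal entries, but not the distance of $(X_L,X_R)$ from the true diagonalizers.
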